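# Active Learning with Neural Networks: What Label Queries Buy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal guarantees for active learning with neural networks rely on an optimization oracle. We ask how many labels are needed when the learner has to run in polynomial time. Inputs are Gaussian in $\mathbb R^d$, and labels depend on them through the first layer of a network of any depth. Our main result is that *choosing which points to label does not help to find the first feature*. An unconditional black-box reduction turns any stream-based active learner that beats the trivial classifier with $n$ labels into a passive learner that finds a feature direction from about $4n$ examples. It loses a polylogarithmic factor in the dimension and a polynomial factor in time.

Once the features are roughly known, label queries help exponentially. We show that every fixed ReLU classifier can then be learned to excess error $\epsilon$ under Massart noise with about $d\log\frac1\epsilon$ further labels, in polynomial time and without an oracle. The total is $\widetilde O(d^{p^\star/2}+d\log\frac1\epsilon)$, where $p^\star$ is the generative leap exponent from passive learning. The second term is necessary for all algorithms, and the first is necessary for active statistical query algorithms. For single-index and other irreducible networks, efficient active and passive learning provably have the same exponent of $d$.

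## 1 Introduction

Deep active learning aims to train an accurate network while paying for few labels. Zhu and Nowak (2022) gave it a statistical foundation. They showed that neural networks attain the minimax label complexity up to a disagreement coefficient, and that $\mathrm{polylog}(\frac1\epsilon)$ labels suffice when the classifier may abstain. Their bounds are exponential in the dimension, and their efficient algorithm calls a regression oracle over networks. It remains to understand what an algorithm that actually runs in polynomial time can gain from label queries in high dimension.

Passive learning shows why the oracle matters. Some small networks can be learned from $O(d)$ examples given unlimited time, while the best known efficient algorithms need $d^{p/2}$ examples, with $p$ arbitrarily large (Damian et al., 2024, 2025). These examples are spent on finding the directions that the first layer reads. A learner that can *synthesize* its queries avoids this growth in the exponent (Diakonikolas et al., 2024b). An active learner lies between the two. It cannot synthesize points, but it may inspect $d^{100}$ unlabeled points for each label it buys. One might hope that this closes the gap.

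We prove that it does not. Until its queries reveal a feature direction, an active learner can be fed from passive data at a cost of a few examples per label. The proof makes no assumption on how the learner works and uses no hardness conjecture. We then give an oracle-free algorithm with exponential savings after the features have been found. In this model, label queries improve the dependence on $\epsilon$ exponentially and leave the cost of getting started essentially unchanged.

### 1.1 Problem setting

Let $\mathcal N_d$ be the standard Gaussian measure on $\mathbb R^d$. A *frame* is a matrix with orthonormal rows, and a *link* is a measurable map $g:\mathbb R^k\to[0,1]$. For a frame $W\in\mathbb R^{k\times d}$, the distribution $P_{g,W}$ draws $x\sim\mathcal N_d$ and $y\in\{0,1\}$ with
$$\mathbb P(y=1\mid x)=g(Wx).$$
The *feature space* is the row space $\mathrm{row}(W)$. Every network whose first layer has rank $k$ is of this form. The excess error of a classifier is its error minus the Bayes error.

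**Active learners.** In each of $n$ rounds, the learner receives $m$ fresh points from $\mathcal N_d$, selects one by an arbitrary rule, and observes its label. It may remember everything it has seen. This includes all stream-based learners, and in particular the protocol of Zhu and Nowak (2022). Section 4 treats a single fixed pool. Running time is counted in real arithmetic with Gaussian sampling.

**Regular links.** A function $g:\mathbb R^k\to[0,1]$ is *$\Gamma$-regular* if, for independent $u,\zeta\sim\mathcal N_k$ and all $\tau\in[0,1]$,
$$\mathbb E\big|g(u)-g(\sqrt{1-\tau^2}\,u+\tau\zeta)\big|\le\Gamma\tau .$$
This is a mild condition. A ReLU classifier with $L$ hidden layers of width $w$ and arbitrary weights is $3(2w+1)^L$-regular, with or without label flips at a constant rate (Appendix A.4).

**ReLU links.** We call $g$ a *ReLU link* if it is regular and there is a ReLU network $F:\mathbb R^k\to\mathbb R$, of any depth, such that $h^\star=\mathbb 1(F>0)$ has two properties.

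- *Massart noise:* $(2g-1)(2h^\star-1)\ge\lambda$ almost everywhere, for some $\lambda>0$.
- *No redundant direction:* $h^\star$ does not agree almost everywhere with a function of a proper linear projection of $u$.

In statements about ReLU links, $g$ is fixed, $d$ and $1/\epsilon$ grow, and constants may depend on $g$. The notation $\widetilde O$ hides powers of $\log d$ and $\log\log\frac1\epsilon$.

**The generative leap exponent.** For a subspace $S\subsetneq\mathbb R^k$, write $u=(u_S,u_\perp)$. Let $p(S)$ be the least $j\ge1$ such that $g(u_S,\cdot)$ has a nonzero Hermite component of degree $j$, for a set of $u_S$ of positive measure. Following Damian et al. (2025), put $p^\star=\max_S p(S)$.

### 1.2 Contributions and paper organization

Section 2 proves the reduction. It holds for every regular link, and $g$ and $k$ may vary with the dimension.

**Theorem 1 (Informal).** *Suppose a polynomial-time active learner beats the best constant classifier with $n$ labels in dimension $d\cdot\mathrm{polylog}(d)$. Then a polynomial-time passive learner finds a direction in the feature space from $4n+O(\log d)$ examples in dimension $d$.*

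Thus every sample lower bound for finding a feature passively in polynomial time, whether proved or conjectured, is also a label lower bound for active learning. Section 3 gives the complementary algorithm.

**Theorem 2 (Informal).** *For every ReLU link, a polynomial-time active learner reaches excess error $\epsilon$ with $\widetilde O(d^{p^\star/2}+d\log\frac1\epsilon)$ labels. The second term is necessary. The first is necessary for active statistical query algorithms.*

Section 3.2 combines the two theorems into an equivalence between efficient active and passive learning. Section 4 covers fixed pools, abstention and statistical queries. Proofs are in the appendices.

**Technical contributions.** An active learner can concentrate on a set of mass $1/m$, so plain rejection sampling would spend $m$ passive examples per label. We instead hide the passive problem in a random subspace of a slightly larger space, and supply the other coordinates ourselves at no label cost. The learner's view depends on the hidden subspace only through the features. A hypercontractive estimate then shows that its selection rule, averaged over our coordinates, is essentially a function of the features alone.

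There are two cases. If that function rarely exceeds twice its mean, rejection sampling is cheap. Otherwise a martingale argument locates a large smoothed gradient, which points into the feature space.

### 1.3 Additional related work

Theory for neural active learning includes Karzand and Nowak (2020) in one dimension, Wang et al. (2021) in the linearized regime, and Zhu and Nowak (2022) for smoothness classes. The last of these allows arbitrary marginals, while we treat Gaussian marginals and account for computation. Hanneke and Yang (2015) and Hanneke (2025) give general label complexity bounds without regard to running time.

Efficient algorithms with exponential savings are well developed for halfspaces (Balcan and Long, 2013; Yan and Zhang, 2017; Zhang and Li, 2021). The local step of our Algorithm 2 is a version of their band-restricted updates. Rates with target-dependent constants go back to Balcan et al. (2010).

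The closest lower bounds we know are those of Diakonikolas et al. (2024a, 2026). They separate label queries from membership queries for a heavily biased halfspace or ReLU. Those bounds are information-theoretic and come from the rarity of one outcome. Ours applies to balanced problems that are statistically easy. Tifrea et al. (2023) show that one particular rule, margin sampling, can fail in high dimension. Angluin and Kharitonov (1995) use cryptography to make queries useless under a specially built marginal. We know of no earlier reduction from passive to active learning that preserves both the Gaussian marginal and the number of labels.

Several ingredients have precedents. Lemma 1 follows the strategy of the subspace sampling theorem of Klartag and Regev (2011). Hiding a real instance among simulated coordinates is familiar from direct-sum arguments (Bar-Yossef et al., 2004). Diakonikolas et al. (2024b) use smoothed gradients to find features from membership queries. The passive upper bound in Theorem 5 is due to Damian et al. (2025).

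## 2 Label complexity of finding a feature

Section 2.1 states the analytic tool, and Section 2.2 gives the reduction.

### 2.1 Random projections hide selection

For $f:\mathbb R^N\to[-1,1]$, a frame $O\in\mathbb R^{r\times N}$ and $z\in\mathbb R^r$, define
$$Rf(O,z)=\mathbb E_{x\sim\mathcal N_N}[f(x)\mid Ox=z].$$
Let $f_j$ be the Hermite component of $f$ of degree $j$. Norms and probabilities in the next lemma refer to a uniformly random $O$ and an independent $z\sim\mathcal N_r$.

**Lemma 1.** *Let $q\ge2$ be an integer. Put $\mu=\mathbb E|f|+e^{-q}$ and $\kappa=2q^2(r/N)^{1/4}$, and suppose $\kappa\le1/100$. Then*
$$\|Rf_j\|_q\le6\kappa^j\mu\quad(1\le j\le q),\qquad \Big\|\sum_{j>q}Rf_j\Big\|_2\le2(2\kappa)^q\mu. \tag{1}$$
*Moreover, for every $\omega\in[100\kappa,1]$,*
$$\mathbb P\big(|Rf-\mathbb Ef|>\omega\mu\big)\le2e^{-q}. \tag{2}$$

The error in (2) is *relative*. A set of inverse-polynomial mass keeps almost the same mass after conditioning on a random $1/\mathrm{polylog}$ fraction of the directions.

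### 2.2 The passive simulator and guarantees

We use a weak notion of success, so that the reduction applies widely.

**Definition 1.** A function $h:\mathbb R^D\to[0,1]$ is *$\Delta$-informative* about $W$ if $\mathrm{Cov}(h(x),\chi(Wx))\ge\Delta$ for some $\Gamma$-regular $\chi:\mathbb R^k\to[0,1]$.

A classifier that beats both constant classifiers by $2\Delta$ is $\Delta$-informative, with $\chi=g$. Indeed, its error equals that of a randomized constant classifier minus $2\,\mathrm{Cov}(h(x),g(Wx))$. Likewise, a unit vector $v$ gives the function $\mathbb 1(\langle v,x\rangle>0)$, which is $\frac{|Wv|}{2\pi}$-informative when $\Gamma\ge1$.

Let $\mathcal A$ be an active learner in dimension $D$. Fix $\alpha,\Delta\in(0,\frac14]$. Let $T\ge10^4$ bound $D,m,n,\Gamma,1/\alpha,1/\Delta$, the running time of $\mathcal A$, and the time to evaluate its output. Set
$$\tau=T^{-5},\qquad \rho=\sqrt{1-\tau^2},\qquad \vartheta=\frac{\Delta}{100\log T},\qquad \omega=\frac{\alpha\vartheta}{8}.$$
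Given a frame $O\in\mathbb R^{d\times D}$, the simulator uses three subroutines. None of them needs a label.

- **Lift**$(z)$ draws $x\sim N(\rho O^\top z,\ I-\rho^2O^\top O)$.
- **Trial**$(z)$ puts Lift$(z)$ at a uniformly random position of a pool, and fills the other $m-1$ positions with fresh Gaussians. It runs a copy of $\mathcal A$ from its current state, and *succeeds* if the copy selects the planted point.
- **Probe**$(\psi)$ takes $\psi:\mathbb R^d\to[0,1]$ and repeats the following $T^{28}$ times. It draws $t\sim\mathrm{Unif}[0,1]$ and $z\sim\mathcal N_d$, and estimates
$$V_\psi(t,z)=\mathbb E_{\zeta\sim\mathcal N_d}\big[\psi(\sqrt t\,z+\sqrt{1-t}\,\zeta)\,\zeta\big]$$
to Euclidean accuracy $\omega$. If an estimate has norm above $\vartheta/2$, Probe returns that estimate, normalized.

> **Algorithm 1: Passive simulation of $\mathcal A$**
>
> 1. Draw a uniformly random frame $O\in\mathbb R^{d\times D}$.
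> 2. For each of the $n$ rounds of $\mathcal A$:
>    - (a) Let $\ell(z)=m\cdot\mathbb P(\text{Trial}(z)\text{ succeeds})$.
>    - (b) Run Probe$(\min\{\ell,4\}/4)$. If it returns a vector, output the vector and stop.
>    - (c) Read passive examples $(z,y)$ until one is kept. An example is kept with probability $\min\{\widehat\ell(z),3\}/3$, where $\widehat\ell(z)$ estimates $\ell(z)$ from $T^8$ trials.
>    - (d) Repeat Trial$(z)$ until it succeeds, and fail after $T^6$ attempts. Give the label $y$ to the successful copy and continue with that copy.
> 3. Let $h$ be the output of $\mathcal A$. Run Probe on $z\mapsto\mathbb E\,h(\text{Lift}(z))$. Output its vector, or fail if there is none.
>
> The algorithm also fails if it needs more than $4n+C\log T$ examples.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $g$ be a $\Gamma$-regular link on $\mathbb R^k$, let $k<d$, and suppose*
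$$D\ge C\,d\,\frac{\log^{12}T}{(\alpha\Delta)^4}.$$
*Suppose that, on $P_{g,W}$ with a uniformly random frame $W\in\mathbb R^{k\times D}$, the output of $\mathcal A$ is $\Delta$-informative with probability at least $\pi$. Then, for every frame $W_0\in\mathbb R^{k\times d}$, Algorithm 1 reads at most $4n+C\log T$ examples from $P_{g,W_0}$ and runs in time $T^C$. Moreover:*

1. *it outputs a unit vector with probability at least $\pi-C/T$;*
2. *the probability that it outputs a vector farther than $\alpha$ from $\mathrm{row}(W_0)$ is at most $C/T$.*

Two aspects of the theorem deserve comment.

- **The problem is preserved.** The link, the noise level and the Gaussian form of the marginal are the same on both sides. The simulator knows neither $g$ nor $k$.
- **Unlabeled data enter the dimension only logarithmically.** If $\mathcal A$ uses $D^a$ labels and polynomial time, the simulator uses $\widetilde O(d^a)$ examples. Even with time and pool size $\exp(D^{o(1)})$, it uses $d^{a+o(1)}$ examples and time $\exp(d^{o(1)})$.

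## 3 Deep active learning from a warm start: Exponential speedups

Section 3.1 shows that a constant-accuracy estimate of the feature space is enough for exponential savings. Section 3.2 draws the consequences.

### 3.1 Learning the decision boundary facet by facet

A frame $\widehat W$ is *$\alpha$-accurate* if $\|\widehat W-QW\|_{\rm op}\le\alpha$ for some orthogonal $Q$. The algorithm does not recover the weights of the network, which need not be identifiable. It learns the hyperplanes that support the decision boundary, by running a halfspace learner from many starting points. Most runs return useless hyperplanes, but these only refine the final partition.

> **Algorithm 2: Facet learner**
>
> **Input:** an $\alpha$-accurate $\widehat W$, accuracy $\epsilon$, and constants $\lambda,s,B$.
>
> 1. For each pair $(c,e)$ in an $\alpha$-net of $\{c\in\mathbb R^k:|c|\le B\}\times\mathbb S^{k-1}$:
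>    - (a) Use coordinates $\xi$ given by $x=\widehat W^\top c+A\xi$, where $A=I-(1-s)\widehat W^\top\widehat W$. Set $\theta=(\widehat W^\top e,0)\in\mathbb R^{d+1}$ and $\delta=1/10$.
>    - (b) Write $\theta=(w,b)$, and end this run if $|b|>1/5$. Put $\sigma=\lambda\delta/208$. By rejection sampling, query $O(d+\log\log\frac1\epsilon)$ points with
>    $$\xi\sim N\Big(-\frac{bw}{|w|^2},\ I-(1-\sigma^2)\frac{ww^\top}{|w|^2}\Big).$$
>    - (c) Let $\widehat G$ be the average of $(2y-1)(\xi,1)$. Replace $\theta$ by the normalization of $\theta+\sigma(I-\theta\theta^\top)\widehat G$, and multiply $\delta$ by $\sqrt{1-\lambda^2/3328}$.
>    - (d) After $O(\log\frac1\epsilon)$ repetitions of (b) and (c), record the hyperplane $\langle\theta,(\xi,1)\rangle=0$.
> 2. Label each cell of the recorded arrangement that has mass $\Omega(\epsilon)$ by a majority vote over $O(1)$ queried points in it. Label the other cells arbitrarily.

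**Theorem 4.** *For every ReLU link there are constants $\alpha,s,B>0$ with the following property. Given an $\alpha$-accurate frame, Algorithm 2 runs in time $\mathrm{poly}(d,\frac1\epsilon)$, queries*
$$O\big((d+\log\log\tfrac1\epsilon)\log\tfrac1\epsilon\big)$$
*labels, and has excess error at most $\epsilon$ with probability at least $0.9$.*

### 3.2 The label complexity of efficient learning

The warm start comes from a known passive result.

**Theorem 5 (Damian et al., 2025).** *For every fixed link with no redundant direction and every $\alpha>0$, a polynomial-time algorithm finds an $\alpha$-accurate frame with probability $1-o(1)$ from $\widetilde O(d^{\max\{1,p^\star/2\}})$ passive examples.*

**Corollary 1.** *Every ReLU link can be actively learned to excess error $\epsilon$, with probability at least $2/3$ and in time $\mathrm{poly}(d,\frac1\epsilon)$, from*
$$\widetilde O\big(d^{p^\star/2}+d\log\tfrac1\epsilon\big)$$
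*labels. For small $\epsilon$, every active learner needs $\Omega(d\log\frac1\epsilon)$ labels. With unlimited computation, $\widetilde O(d\log\frac1\epsilon)$ labels suffice. When the label flip rate is constant, every passive learner needs $\Omega(1/\epsilon)$ examples.*

Call $g$ *irreducible* if the group of orthogonal maps preserving $g$ has no invariant subspace other than $\{0\}$ and $\mathbb R^k$. Every link with $k=1$ is irreducible. So are centered cubes, centered regular simplices and parities of $k\ge3$ signs, under constant-rate noise. For these links, finding one feature is as hard as finding all of them.

**Corollary 2.** *Let $g$ be an irreducible ReLU link and let $a\ge1$. The following are equivalent.*

1. *For every $\alpha>0$, a polynomial-time passive learner finds an $\alpha$-accurate frame from $\widetilde O(d^a)$ examples, with probability at least $0.9$.*
2. *A polynomial-time active learner beats the best constant classifier by a positive constant using $\widetilde O(d^a)$ labels, with probability at least $2/3$.*
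3. *An active learner reaches every excess error $\epsilon$ in time $\mathrm{poly}(d,\frac1\epsilon)$ using $\widetilde O(d^a+d\log\frac1\epsilon)$ labels, with probability at least $2/3$.*

Corollary 2 is unconditional. To put a number on the common exponent, one needs a passive lower bound. For $k=1$, Damian et al. (2024) prove the bound $d^{p^\star/2}$ for statistical query algorithms and for low-degree tests. The next statement assumes that it holds for all efficient passive algorithms.

**Corollary 3.** *For every $p\ge3$ there is a one-hidden-layer ReLU classifier with $O(p)$ units, $k=1$ and label flip rate $0.1$, whose link has $p^\star=p$. Assume that for no $c>0$ can a polynomial-time passive algorithm recover its direction, to arbitrary constant accuracy, from $O(d^{p/2-c})$ examples. Then for no $c>0$ can a polynomial-time active learner reach error $0.49$ with $O(d^{p/2-c})$ labels. Empirical risk minimization reaches error $0.11$ with $O(d)$ labels.*

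Under this assumption, an optimization oracle can hide an arbitrarily large polynomial factor in the *label* complexity of deep active learning.

## 4 Extensions

**A single fixed pool.** Many practical methods keep one pool and repeatedly query the remaining point with the highest score. Call a learner *score-based* if the score of a point depends only on that point, on independent random tags attached to it, and on the learner's own randomness, earlier selections and labels. Uncertainty sampling, committee disagreement, greedy $k$-center (Sener and Savarese, 2018) and the $k$-means++ rule of Ash et al. (2020) are of this kind. The next observation is a form of the emulation of Sabato and Hess (2016).

**Proposition 1.** *A score-based learner with one pool, running in time $T$, can be emulated in the protocol of Section 1.1 with the same number of labels, time $\mathrm{poly}(T)$, and total variation error $O(1/T)$. Hence Theorem 3 applies to it.*

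**Abstention.** Suppose the classifier may abstain at a fixed cost, as in Zhu and Nowak (2022). Encode abstention as $h(x)=\frac12$. Chow's error is then the error of a randomized constant decision minus $2\,\mathrm{Cov}(h(x),g(Wx))$. A classifier that beats all three constant decisions by $2\Delta$ is therefore $\Delta$-informative. So abstention does not avoid Theorem 3.

**Features that are found in stages.** For a reducible link, the first feature may be easy and a later one hard. We treat the general case in the active statistical query model of Balcan and Feldman (2013). A query consists of a filter $a:\mathbb R^d\to[0,1]$ and a test $\phi(x,y)\in[0,1]$. The answer is $\mathbb E[a\phi]/\mathbb E[a]$ up to a tolerance $\tau_0$. Answering a general query of this kind takes about $\tau_0^{-2}$ labels.

**Theorem 6.** *For every ReLU link there are $C,\epsilon_0>0$ such that the following holds for large $d$ and $d\le T\le\exp(d^{1/9})$. Consider an algorithm making at most $T$ queries, with $\mathbb E[a]\ge1/T$ and*
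$$\tau_0\ge C(\log T)^{2p^\star}d^{-p^\star/4}.$$
*For a uniformly random $W$, there are valid answers under which its excess error is at least $\epsilon_0$ with probability $1-O(1/T)$.*

Thus polynomial-time algorithms in this model need $\tau_0^{-2}=\widetilde\Omega(d^{p^\star/2})$ for every ReLU link. This matches the first term in Corollary 1.

## 5 Discussion

We have shown that selecting labels does not substantially reduce the cost of finding a first feature, and that it makes the later refinement exponentially cheaper. Three questions remain.

- **Arbitrary rules on one pool.** The reduction covers arbitrary rules on fresh pools and score-based rules on a fixed pool. It does not cover a learner that chooses a large batch jointly from one pool.
- **Later features.** For reducible links, the black-box bound concerns the first feature. The full exponent $p^\star/2$ is proved necessary only for statistical queries.
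- **Other marginals and growing networks.** The reduction uses rotation invariance, and unlabeled data from other marginals may reveal features by itself. The constants in Theorem 4 depend on the geometry of the link, and we do not bound them in terms of network size.

## A Omitted details for Section 2

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. We use Gaussian hypercontractivity (O'Donnell, 2014): a polynomial $P$ of degree at most $j$ in independent Gaussians satisfies $\|P\|_q\le q^{j/2}\|P\|_2$ for $q\ge2$. By Minkowski's inequality, the same holds for vector-valued polynomials.

### A.1 Proof of Lemma 1

**Step 1: projecting a tensor.** Let $A$ be a symmetric tensor of order $j\le q$ on $\mathbb R^N$. Let $G\in\mathbb R^{r\times N}$ have independent $N(0,1/N)$ entries. Then
$$\mathbb E|G^{\otimes j}A|^2=\sum_{a\in[r]^j}\ \sum_{i,i'\in[N]^j}A_iA_{i'}\ \mathbb E\prod_{t=1}^jG_{a_ti_t}\prod_{t=1}^jG_{a_ti'_t}.$$
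Expand by Wick's formula. There are $(2j-1)!!\le j^j$ pairings, each with weight $N^{-j}$.

Consider a pairing with $b\le j/2$ pairs inside the first product. It also has $b$ pairs inside the second. It leaves at most $j-b$ free row indices. The sum over column indices equals $|\mathrm{tr}^bA|^2$, which is at most $N^b|A|^2$ by Cauchy–Schwarz. So this pairing contributes at most $(r/N)^{j-b}|A|^2$, and
$$\mathbb E|G^{\otimes j}A|^2\le j^j(r/N)^{j/2}|A|^2.$$

Write $G=SO$ with $S=(GG^\top)^{1/2}$. The frame $O$ is uniform and independent of $S$. Since $r/N\le10^{-8}$, the least eigenvalue of $S$ is at least $\frac12$ with probability at least $\frac12$. On that event $|O^{\otimes j}A|\le2^j|G^{\otimes j}A|$. Independence and hypercontractivity give
$$\big\|\,|O^{\otimes j}A|\,\big\|_q\le2\cdot2^jq^{j/2}j^{j/2}(r/N)^{j/4}|A|\le2(\kappa/q)^j|A|. \tag{3}$$

**Step 2: low degrees.** Write $f_j=\langle A_j,H_j(x)\rangle$, where $H_j$ is the Hermite tensor normalized so that $\|f_j\|_2=|A_j|$. Then $Rf_j(O,z)=\langle O^{\otimes j}A_j,H_j(z)\rangle$.

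Let $q'$ be the exponent conjugate to $q$. Since $|f|\le1$ and $\mu\ge e^{-q}$, we have $\|f\|_{q'}\le\mu^{1-1/q}\le e\mu$. Therefore
$$|A_j|^2=\langle f,f_j\rangle\le e\mu\,q^{j/2}|A_j|.$$
Hypercontractivity in $z$, followed by (3), gives
$$\|Rf_j\|_q\le q^{j/2}\cdot2(\kappa/q)^j\cdot e\mu q^{j/2}\le6\kappa^j\mu.$$

**Step 3: high degrees.** For $j>q$ we have $|O^{\otimes j}A_j|\le|(O^{\otimes q}\otimes I)A_j|$. Applying (3) to each slice of order $q$ gives $\|Rf_j\|_2\le2\kappa^q|A_j|$. The functions $Rf_j$ are orthogonal, and $\|f\|_2\le\sqrt\mu\le e^{q/2}\mu$. This proves the second bound in (1).

**Step 4: the tail.** The sum over $1\le j\le q$ has $L^q$ norm at most $7\kappa\mu\le0.07\omega\mu$. It therefore exceeds $\omega\mu/2$ in absolute value with probability at most $e^{-q}$. For the remaining sum, Chebyshev's inequality bounds the same probability by $16(2\kappa)^{2q}/\omega^2\le e^{-q}$. ∎

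### A.2 A supporting lemma

A Lipschitz function that is not concentrated has a large smoothed gradient at some scale. For a function $\varphi$ on $\mathbb R^k$, define $V_\varphi$ as in Probe.

**Lemma 2.** *Let $\varphi:\mathbb R^k\to[0,1]$ be $T^6$-Lipschitz, and suppose*
$$\mathcal N_k\big(|\varphi-\mathbb E\varphi|\ge\Delta/2\big)\ge T^{-4}. \tag{4}$$
*Then $\mathbb P(|V_\varphi(t,u)|>\vartheta)\ge T^{-27}$ for $t\sim\mathrm{Unif}[0,1]$ and $u\sim\mathcal N_k$.*

*Proof.* Let $\beta$ be the probability in question, and put $\iota=T^{-20}$. Let $(B_t)$ be Brownian motion in $\mathbb R^k$. Define $M_t=\mathbb E[\varphi(B_1)\mid B_t]$ and $V_t=V_\varphi(t,B_t/\sqrt t)$. Bessel's inequality gives $|V_t|\le1$. By Itô's formula and Gaussian integration by parts, $dM_t=(1-t)^{-1/2}\langle V_t,dB_t\rangle$. Hence
$$\varphi(B_1)-\mathbb E\varphi=\int_0^{1-\iota}\mathbb 1(|V_t|\le\vartheta)\,dM_t+\int_0^{1-\iota}\mathbb 1(|V_t|>\vartheta)\,dM_t+\big(\varphi(B_1)-M_{1-\iota}\big).$$

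The first term has quadratic variation at most $20\vartheta^2\log T$. The second has second moment at most $\beta/\iota$. The third has second moment at most $T^{12}\iota$, by the Gaussian Poincaré inequality.

On the event in (4), one of the three terms has absolute value at least $\Delta/6$. Since $\Delta\ge1/T$,
$$T^{-4}\le2\exp\Big(-\frac{\Delta^2}{1440\,\vartheta^2\log T}\Big)+36T^{22}\beta+36T^{-6}\le38T^{-6}+36T^{22}\beta.$$
The claim follows because $T\ge10^4$. ∎

### A.3 Proof of Theorem 3

Put $q=\lceil50\log T\rceil$, and note that $\omega\ge T^{-3}$. The algorithm is rotation equivariant, so we may assume $W_0=[I_k\ 0]$. Then $W=W_0O$ consists of the first $k$ rows of $O$ and is uniform. Given $W$, the remaining rows form a uniform frame $O'$ in $\mathrm{row}(W)^\perp$. The assumption on $D$ ensures that (2) applies with $r=d-k$, $N=D-k$ and our $\omega$.

**Step 1: an ideal run.** For $x\sim\mathcal N_D$, put $z=\rho Ox+\tau\zeta$ with an independent $\zeta\sim\mathcal N_d$. Then $z\sim\mathcal N_d$, and the law of $x$ given $z$ is that of Lift$(z)$.

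In the *ideal run*, $\mathcal A$ receives genuine Gaussian pools for all $n$ rounds. A selected point $x$ gets a Bernoulli label with mean
$$g(W_0z)=g(\rho Wx+\tau W_0\zeta).$$
We run all $n+1$ probes alongside, without ever stopping. The ideal run has two properties.

- By regularity and a union bound over all pool points, it is within total variation $nm\Gamma\tau\le T^{-2}$ of a run on $P_{g,W}$.
- Given $W$, all states of $\mathcal A$ are independent of $O'$.

**Step 2: averaged functions depend only on the features.** For $f:\mathbb R^D\to[0,1]$, define
$$\widetilde f(z)=\mathbb E[f(x)\mid z],\qquad \bar f(u)=\mathbb E[f(x)\mid W_0z=u].$$
Let $Uf(x)=\mathbb Ef(\rho x+\tau\zeta')$ with $\zeta'\sim\mathcal N_D$. This function is $\tau^{-1}$-Lipschitz. For $x'\in\mathrm{row}(W)^\perp$, put $F_u(x')=Uf(W^\top u+x')$. Comparing Gaussian means and covariances gives
$$\widetilde f(u,z')=RF_u(O',z'),\qquad \bar f(u)=\mathbb EF_u.$$
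In particular, $\bar f$ is $\tau^{-1}$-Lipschitz.

Suppose $f$ is determined by a state of the ideal run, and let $z\sim\mathcal N_d$ be fresh. Condition on $W$, $f$ and $u=W_0z$, and apply (2). With probability at least $1-2e^{-q}$,
$$|\widetilde f(z)-\bar f(W_0z)|\le\omega\big(\bar f(W_0z)+e^{-q}\big). \tag{5}$$

In a given round, let $a(x)$ be the success probability of a trial with planted point $x$. Then $\ell=m\widetilde a$. If $x\sim\mathcal N_D$, the pool is i.i.d. and independent of the planted position, so $\mathbb Ea=1/m$. Thus $\bar\ell=m\bar a$ has mean $1$. Whenever (5) holds for $a$,
$$|\ell(z)-\bar\ell(W_0z)|\le\omega\big(\bar\ell(W_0z)+1\big). \tag{6}$$

We pair each probed function $\psi$ with a function $\varphi$ of the features. In a round, these are $\psi=\min\{\ell,4\}/4$ and $\varphi=\min\{\bar\ell,4\}/4$. At the end, they are $\psi=\widetilde h$ and $\varphi=\bar h$. In each case $\varphi$ is $T^6$-Lipschitz, and (5) or (6) gives
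$$\mathbb P\big(|\psi(z)-\varphi(W_0z)|>2\omega\big)\le2e^{-q}. \tag{7}$$

**Step 3: the probes are correct.** Consider one draw $(t,z)$ in a probe, and put $z_\zeta=\sqrt t\,z+\sqrt{1-t}\,\zeta$. Bessel's inequality gives
$$\big|V_\psi(t,z)-W_0^\top V_\varphi(t,W_0z)\big|\le\Big(\mathbb E_\zeta\big(\psi(z_\zeta)-\varphi(W_0z_\zeta)\big)^2\Big)^{1/2}.$$
The point $z_\zeta$ is a fresh standard Gaussian. By (7) and Markov's inequality, the right side is at most $3\omega$ except with probability $2e^{-q}/\omega^2\le2T^{-44}$.

Trials and lifts estimate $\psi$ at any point to any inverse-polynomial accuracy. So $\mathrm{poly}(T)$ time suffices to estimate $V_\psi$ within $\omega$, with failure probability $T^{-44}$. There are at most $2T^{29}$ draws in total. With probability $1-O(1/T)$, every estimate is therefore within $4\omega=\alpha\vartheta/2$ of $W_0^\top V_\varphi(t,W_0z)$, which lies in $\mathrm{row}(W_0)$.

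Together with Lemma 2, this gives an event $\mathcal E$ of probability $1-O(1/T)$ on which:

- every returned vector is within $\alpha$ of $\mathrm{row}(W_0)$;
- every probe whose $\varphi$ satisfies (4) returns a vector.

If $h$ is $\Delta$-informative with witness $\chi$, the regularity of $\chi$ gives
$$\mathbb E|\bar h-\mathbb E\bar h|\ge\mathrm{Cov}\big(h(x),\chi(W_0z)\big)\ge\Delta-\Gamma\tau.$$
The probability in (4) is then at least $\Delta/2-\Gamma\tau\ge T^{-4}$. Hence some probe of the ideal run returns a vector with probability at least $\pi-O(1/T)$.

**Step 4: one round of simulation.** Fix $O$ and the state of $\mathcal A$. Draw $z\sim\mathcal N_d$ and run Trial$(z)$. Conditional on success, the pool, the learner's choice and $z$ have exactly their joint law in one ideal round. In that round, $z$ therefore has density $\ell$ with respect to $\mathcal N_d$. Given $z$, the rest of the round consists of a successful trial and an independent label with mean $g(W_0z)$.

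Put
$$\eta=\mathbb E_z[\ell\,\mathbb 1(\ell>3)]+T^{-3}.$$
Since $\mathbb E|\widehat\ell(z)-\ell(z)|\le T^{-3}$, the function $z\mapsto\mathbb E\min\{\widehat\ell(z),3\}$ is within $\eta$ of $\ell$ in $L^1(\mathcal N_d)$. So each example is kept with probability at least $(1-\eta)/3$, and the kept point has the ideal law up to total variation $O(\eta)$. The decision to keep an example ignores $y$, so the label has the correct conditional law.

Points with $\ell(z)<T^{-3}$ have ideal probability at most $T^{-3}$. At all other points a trial succeeds with probability at least $T^{-4}$, so line 2(d) fails with probability at most $e^{-T^2}$. The simulated round and the ideal round thus differ by $O(\eta)$ in total variation.

**Step 5: coupling the runs.** Call a round *flat* if $\mathcal N_k(\bar\ell>2)<T^{-4}$. In a round that is not flat, $\mathbb E\varphi\le\frac14$, while $\varphi>\frac12$ with probability at least $T^{-4}$. So (4) holds. On $\mathcal E$, every round completed before the first returned vector is therefore flat.

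By (6), $\ell(z)>3$ requires either $\bar\ell(W_0z)>2$ or a failure of (5). Since $\ell\le m$, every round of the ideal run satisfies
$$\mathbb E[\eta\,\mathbb 1(\text{flat})]\le m(T^{-4}+2e^{-q})+T^{-3}\le3T^{-3}.$$

Couple Algorithm 1 with the ideal run round by round, using the same $O$ and the same probe randomness. The probability that they first separate in a flat round is $O(nT^{-3})$. A first separation in any other round requires $\mathcal E$ to fail. The runs thus agree up to the first returned vector with probability $1-O(1/T)$.

By Markov's inequality, with probability $1-O(1/T)$ every flat round has $\eta\le0.1$. Each example is then kept with probability at least $0.3$. A Chernoff bound shows that $4n+C\log T$ examples suffice, except with probability $1/T$. Both conclusions now follow from Step 3. Every subroutine takes $\mathrm{poly}(T)$ time. ∎

### A.4 Regularity of ReLU classifiers

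Consider the stationary path $u_t=u\cos t+\zeta\sin t$ for $t\in[0,2\pi]$. On an arc where all earlier activation patterns are fixed, a preactivation has the form $a\cos t+b\sin t+c$. It either vanishes identically or has at most two zeros.

Each hidden layer therefore multiplies the number of arcs by at most $2w+1$. The classifier is constant on each of at most $K=3(2w+1)^L$ open arcs. By stationarity, its values at $t=0$ and $t=\arcsin\tau$ differ with probability at most $K\arcsin(\tau)/(2\pi)\le K\tau$.

## B Omitted details for Section 3

### B.1 Proof of Theorem 4

**Step 1: clean patches.** Since $F$ is piecewise affine, $h^\star$ is almost everywhere constant on each cell of some finite hyperplane arrangement. Choose a minimal such arrangement $\mathcal H$. By minimality, each $H\in\mathcal H$ separates two adjacent cells with different labels.

So there is a radius $r>0$, and for each $H$ a point $c_H\in H$ and a unit normal $e_H$, such that
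$$h^\star(u)=\mathbb 1\big(\langle e_H,u-c_H\rangle>0\big)\quad\text{for almost every }u\text{ with }|u-c_H|\le r.$$
Take $B\ge1+\max_H|c_H|$. After rotating $\mathbb R^k$, we may assume $\|\widehat W-W\|_{\rm op}\le\alpha$.

Fix $H$, and consider a run with $(c,e)$ within $\alpha$ of $(c_H,e_H)$. In its coordinates,
$$Wx-c_H=(W\widehat W^\top c-c_H)+WA\xi.$$
The first term has norm $O(\alpha B)$, and $\|WA-s\widehat W\|_{\rm op}\le\alpha$. Let $\theta^\star$ be the unit vector for which $\langle\theta^\star,(\xi,1)\rangle$ is a positive multiple of $\langle e_H,Wx-c_H\rangle$. The initial $\theta$ is within $O(\alpha B/s)$ of $\theta^\star$. Under any sampling law of line 1(b),
$$\mathbb E|Wx-c_H|^2=O\big(\alpha^2B^2+k(s+\alpha)^2\big).$$

Choose $s\in(0,\frac12)$ small, and then $\alpha$ much smaller. The initial error is then at most $1/10$, and under every such sampling law
$$\mathbb P(|Wx-c_H|>r)\le\lambda^2/64. \tag{8}$$

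**Step 2: contraction.** Suppose $\beta=|\theta-\theta^\star|\le\delta\le1/10$. Then $|b|\le1/5$, so the run continues. Let $v$ be the component of $\theta^\star$ orthogonal to $\theta$. It satisfies $|v|\ge\beta/2$.

Write $v=(v_\perp+tw/|w|,\ v_0)$ with $v_\perp\perp w$. Orthogonality to $\theta$ forces $t=-v_0b/|w|$. The variable $\langle v,(\xi,1)\rangle$ has mean $v_0(1+b^2/|w|^2)$ and variance at least $|v_\perp|^2$. Its second moment is thus at least $|v|^2$. The variable $\langle\theta,(\xi,1)\rangle$ has $L^2$ norm at most $\sigma$. Hence the Gaussian variable $X=\langle\theta^\star,(\xi,1)\rangle$ satisfies
$$\|X\|_2\ge|v|-\sigma,\qquad \mathbb E|X|\ge\tfrac12\|X\|_2.$$

Let $G=\mathbb E[(2y-1)(\xi,1)]$, so that $|G|\le2$ and $|\langle G,\theta\rangle|\le\sigma$. The Massart condition, (8) and Cauchy–Schwarz give
$$\langle G,\theta^\star\rangle\ge\lambda\,\mathbb E|X|-2\,\mathbb E\big[|X|\,\mathbb 1(|Wx-c_H|>r)\big]\ge\tfrac\lambda4\|X\|_2.$$
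It follows that $\langle G,v\rangle\ge\lambda|v|/4-2\sigma$.

The vector $(2y-1)(\xi,1)$ has $O(1)$-sub-Gaussian marginals. The stated batch size therefore ensures $|\widehat G-G|\le\lambda/8$ in all steps of all runs, with probability at least $0.99$. On this event, $\langle\widehat G,v\rangle\ge\lambda\beta/16-2\sigma$ and $|\widehat G|\le3$.

Before normalization, the updated vector has norm at least $1$. Normalization is thus a projection onto the unit ball, and the new error $\beta'$ satisfies
$$\beta'^2\le\beta^2-2\sigma\langle\widehat G,v\rangle+9\sigma^2\le\beta^2-\frac{\sigma\lambda\beta}{8}+13\sigma^2.$$
The right side is convex in $\beta$. Checking $\beta=0$ and $\beta=\delta$ with $\sigma=\lambda\delta/208$ gives $\beta'^2\le(1-\lambda^2/3328)\delta^2$. The invariant is preserved.

**Step 3: labeling the cells.** Let $\epsilon'$ be a small constant multiple of $\epsilon$. After $O(\log\frac1\epsilon)$ steps, each $H\in\mathcal H$ has a recorded halfspace that disagrees with it on Gaussian mass at most $\epsilon'/|\mathcal H|$. Outside a set of mass $\epsilon'$, the Bayes label is then constant on each recorded cell.

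There are $K=O(1)$ cells. In a cell of mass at least $4\epsilon'/\lambda$, the mean of $2y-1$ has the correct sign and magnitude at least $\lambda/2$. So $O(1)$ votes per cell label all such cells correctly, with probability at least $0.99$. The excess error is at most $\epsilon'+4K\epsilon'/\lambda\le\epsilon$.

Every sampling law used has density $O(1/\epsilon)$ with respect to $\mathcal N_d$, so rejection sampling takes polynomial time. The number of runs is constant, which gives the label bound. ∎

### B.2 Proofs of the corollaries

*Proof of Corollary 1.* The efficient upper bound combines Theorems 4 and 5.

For the other claims, flatten each Hermite tensor of $h^\star$ of positive degree along its first index. The columns of these matrices span $\mathbb R^k$, since otherwise $h^\star$ would be invariant along some direction. So finitely many degrees already span $\mathbb R^k$.

Concatenate the flattenings of those degrees for $x\mapsto h^\star(Wx)$. The resulting matrix has column space $\mathrm{row}(W)$, and its $k$-th singular value is a positive constant. Projecting away from $\mathrm{row}(W')$ and using Parseval's identity gives
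$$\mathbb P\big(h^\star(Wx)\ne h^\star(W'x)\big)\ge c\max_{v\in\mathrm{row}(W),\ |v|=1}\mathrm{dist}\big(v,\mathrm{row}(W')\big)^2. \tag{9}$$

Varying one row of $W$ yields $(c'/\sqrt\epsilon)^{d-k}$ frames whose Bayes classifiers pairwise disagree on mass above $2\epsilon/\lambda$. No classifier has excess error at most $\epsilon$ for two of them. Once the unlabeled data and the internal randomness are fixed, a learner with $n$ labels has at most $2^n$ possible outputs. Hence $n=\Omega(d\log\frac1\epsilon)$, as in Kulkarni et al. (1993).

The class $\{h^\star(W\cdot)\}$ has VC dimension $O(d)$, since its members are Boolean combinations of $O(1)$ halfspaces. Empirical risk minimization on $O(d)$ examples gives an $\alpha$-accurate frame, by (9) and the Massart condition. Theorem 4 then gives the bound for unlimited computation.

Finally, by continuity there are two frames whose Bayes classifiers disagree on mass $3\epsilon/\lambda$. Under a constant flip rate, their distributions are within total variation $3\epsilon/\lambda$. Telling them apart passively takes $\Omega(1/\epsilon)$ examples. ∎

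*Proof of Corollary 2.* Theorem 4 shows that statement 1 implies statement 3. Statement 3 implies statement 2 because constant classifiers have positive excess error.

Assume statement 2. Apply Theorem 3 with $D=d\cdot\mathrm{polylog}(d)$ and a small constant accuracy $\alpha'$. Let $v$ be the output, with $v=0$ on failure.

If $Q$ preserves $g$, then $P_{g,QW_0}=P_{g,W_0}$. Since Algorithm 1 is rotation equivariant, $W_0v$ and $QW_0v$ have the same law. The symmetric matrix $\mathbb E[W_0vv^\top W_0^\top]$ thus commutes with every such $Q$. By irreducibility it is a multiple of $I_k$, and its trace is at least $\frac12$ for large $d$.

Average $vv^\top$ over a large constant number of independent runs. With probability at least $0.9$, the average is within $2\alpha'$ in operator norm of a matrix that has range $\mathrm{row}(W_0)$ and nonzero eigenvalues at least $1/(4k)$. Its top $k$ eigenvectors form an $O(k\alpha')$-accurate frame. This proves statement 1. ∎

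*Proof of Corollary 3.* The theorem of Hobby and Rice (1965) states that, for any $p$ integrable functions on an interval, some $\pm1$-valued function with at most $p$ sign changes is orthogonal to all of them. After the Gaussian quantile transform, it gives a function $\chi:\mathbb R\to\{\pm1\}$ with at most $p$ sign changes that is orthogonal to all polynomials of degree below $p$.

The monic polynomial whose roots are the sign changes has nonzero correlation with $\chi$. Its degree must therefore be $p$. So the link $g=\frac12+0.4\chi$ has $p^\star=p$ and balanced labels. The function $\chi$ is the sign of a piecewise linear function with $O(p)$ pieces, which is a one-hidden-layer ReLU network.

Error $0.49$ beats both constant classifiers by $0.01$, so the lower bound follows from Corollary 2. The last claim is the VC bound from the proof of Corollary 1. ∎

## C Omitted details for Section 4

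### C.1 Proof of Proposition 1

Regard the tags as part of each point, and break ties with an extra uniform tag. After $t$ selections, let $Z_t$ be the set of tagged points that would have lost to the winner in each of those rounds. By induction, given the history, the remaining $m-t$ points are i.i.d. conditioned on $Z_t$.

The ratio of the masses of $Z_{t+1}$ and $Z_t$ is, given the earlier history, distributed as the maximum of $m-t$ independent uniform variables. So the mass of $Z_t$ has the law of the $t$-th largest of $m$ uniform variables. With probability at least $1-1/T$, all these masses are at least $1/(mT)$.

To emulate the next round, draw a fresh pool of size $\mathrm{poly}(T)$ and attach tags. Keep the first $m-t$ points that lie in $Z_t$, and select the one with the highest score. With probability $1-O(1/T)$, enough such points are available in every round. ∎

### C.2 Proof of Theorem 6

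Write $p=p^\star$, and choose $S$ with $p(S)=p$. Split the rows of $W$ accordingly into $W_S$ and $V$. Given $W_S$, the frame $V$ is uniform in $\mathrm{row}(W_S)^\perp$.

Let $g_S(u_S)=\mathbb E\,g(u_S,\cdot)$. Let $P_0$ be the distribution with Gaussian inputs and label mean $g_S(W_Sx)$. Answer every query according to $P_0$. The queries and the final classifier are then independent of $V$, given $W_S$. We show that these answers are valid with high probability.

Fix a query $(a,\phi)$ and put $f=a\cdot(\phi(\cdot,1)-\phi(\cdot,0))$. Let $f^u$ be the restriction of $f$ to $\{W_Sx=u\}$. Then
$$\mathbb E_{P_{g,W}}[a\phi]-\mathbb E_{P_0}[a\phi]=\mathbb E_u\big\langle g(u,\cdot)-g_S(u),\ Rf^u(V,\cdot)\big\rangle.$$
The first factor has $L^2$ norm at most $1$ and no Hermite component of degree below $p$.

Put $q=\lceil3\log T\rceil$. For large $d$ we have $q\ge2p$, and the parameter in Lemma 1 is $\kappa=O(d^{-1/4}\log^2T)=o(1)$. The absolute value of the difference above is at most $X+Y$, where
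$$X=\mathbb E_u\sum_{j=p}^q\|Rf^u_j(V,\cdot)\|_2,\qquad Y=\mathbb E_u\Big\|\sum_{j>q}Rf^u_j(V,\cdot)\Big\|_2.$$

Let $\mu=\mathbb Ea+e^{-q}\le2\,\mathbb Ea$. By (1) and Minkowski's inequality, the norms over $V$ satisfy
$$\|X\|_q\le7\kappa^p\mu,\qquad \|Y\|_2\le2(2\kappa)^q\mu.$$
Markov's inequality gives $X+Y\le21\kappa^p\mu$, except with probability $2e^{-q}$. On that event the answer is correct to within $42\kappa^p\le\tau_0$.

Take a union bound over the $T$ queries and one further query, with $a=1$, that measures the error of the output. With probability $1-O(1/T)$, all answers are valid and the true error of the output is within $o(1)$ of its error under $P_0$. On the remaining event, the oracle may answer truthfully.

The least error under $P_0$ equals the least error under $P_{g,W}$ among classifiers that depend only on $W_Sx$. Since $h^\star$ has no redundant direction and the Massart condition holds, this exceeds the Bayes error by a constant $2\epsilon_0>0$. ∎
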